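# Linear-Demand Pricing with Resource Constraints: Degeneracy Costs One Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Ao, Jiang and Simchi-Levi (2025) gave an $O(\log T)$ regret bound for dynamic pricing with known linear demand, sub-Gaussian noise and arbitrary capacities. We determine how far the noise assumption can be weakened, for additive i.i.d. noise and price limits that do not bind. Two moments give logarithmic regret if the positive fluid demands stay away from zero. Uniformly over capacities, three moments suffice and no smaller number does: for $2\le q<3$, the best guarantee from a bound on the $q$-th moment has order $T^{(3-q)/(q+1)}$.

The lower bounds hold on a class of instances with one scarce product and cross-price effects, already with two products. On this class we find the order of the worst-case regret for every noise distribution of finite positive variance, and the exact leading constant whenever that regret is superlogarithmic. If the seller knows only the moment bound, the polynomial rate also holds against the optimal policy. Moreover, logarithmic regret under Gaussian noise then forces regret $\Omega(\sqrt{T/\log T})$ under some noise of bounded variance.

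## 1 Introduction

Re-solving a fluid model is a standard way to price products that share limited resources. Its classical analysis assumes non-degeneracy, which in particular keeps the planned demand of each product away from zero. This can fail when some resources are much scarcer than others.

Ao, Jiang and Simchi-Levi (2025), henceforth AJS, handle this case by *boundary attraction*. With $\tau$ periods left, their algorithm withdraws each product whose planned demand is below a multiple of $\tau^{-1/2}$. Their bound of $O(\log T)$ places no restriction on the capacities, but it assumes sub-Gaussian noise.

Away from the boundary, noise enters the regret through its variance. One might therefore expect finite variance to suffice everywhere. We show that it does not. Near the boundary, a rare demand spike can exceed the stock of a scarce product. When demands interact, this acts as a fixed cost for each period in which the product is on sale. The threshold $\tau^{-1/2}$ turns out to correspond to three moments.

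### 1.1 Preliminaries

There are $n$ products, $m$ resources and $T\ge2$ periods. The consumption matrix is $A\in\mathbb R_+^{m\times n}$ and the initial capacity is $C\in\mathbb R^m_+$. Mean demand is the known function $f(p)=\alpha+Bp$, where $B+B^\top$ is negative definite. Prices lie in $\mathcal P=\{p\in[L,U]^n:f(p)\ge0\}$, with $L>0$.

We describe a price by its mean demand $d\in\mathcal D=f(\mathcal P)$. Put $G=-B^{-1}$ and $H=(G+G^\top)/2\succ0$. The price is $p(d)=G(\alpha-d)$, and the revenue rate $r(d)=d^\top p(d)$ satisfies

$$r(d')=r(d)+\nabla r(d)^\top(d'-d)-\|d'-d\|_H^2,\qquad \nabla r(d)=p(d)-G^\top d.\tag{1}$$

In period $t$ the seller posts $d^t\in\mathcal D$. Product $j$ is *open* if $d^t_j>0$, and $S_t$ is the set of open products. Realized demand is

$$D^t=d^t+\epsilon^t_{S_t},$$

where the $\epsilon^t$ are i.i.d. with mean zero and finite covariance $\Sigma$. Closed products have no demand, as in the proof of AJS. A negative coordinate represents net returns, which allows Gaussian noise as in their experiments. Proposition 3.4 treats nonnegative demand.

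After seeing $D^t$, the seller rejects an amount $\ell^t$ with $0\le\ell^t\le(D^t)_+$ and earns $p(d^t)^\top(D^t-\ell^t)$. The remaining capacity $c^{t+1}=c^t-A(D^t-\ell^t)$, with $c^1=C$, must stay nonnegative. Policies may be randomized and history dependent. They know $T$, $C$ and, except in Section 4, the noise distribution.

Let $d^*(c)$ maximize $r(d)$ over $d\in\mathcal D$ with $Ad\le c$. If $\mathcal R^T(\pi,C)$ is the expected revenue of policy $\pi$, define

$$\mathsf{Regret}^T(\pi,C)=T\,r(d^*(C/T))-\mathcal R^T(\pi,C),\qquad R^*(T)=\sup_{C\ge0}\inf_\pi\mathsf{Regret}^T(\pi,C).$$

Throughout, we assume that the price limits leave room to lower any fluid demand or to raise it slightly.

**Assumption 1.1.** We have $0\in\mathcal D$. There is $\eta>0$ such that, for every $c\ge0$, all $d$ with $0\le d\le d^*(c)+\eta\mathbf 1$ belong to $\mathcal D$.

Our lower bounds start from the usual Lagrangian identity.

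**Lemma 1.2.** If $\nabla r(d^\circ)=A^\top\lambda$, then every policy satisfies $\mathcal R^T(\pi,C)=Tr(d^\circ)+\lambda^\top(C-TAd^\circ)-J$, where

$$J=\mathbb E\sum_{t=1}^T\Big[\|d^t-d^\circ\|_H^2+\big(p(d^t)-A^\top\lambda\big)^\top\ell^t\Big]+\lambda^\top\mathbb E c^{T+1}.$$

*Proof.* Expected revenue is $\mathbb E\sum_t[r(d^t)-p(d^t)^\top\ell^t]$. Expand $r$ at $d^\circ$ by (1), and use $\mathbb E\sum_tAd^t=C-\mathbb Ec^{T+1}+\mathbb E\sum_tA\ell^t$. ∎

### 1.2 Main Results and Contributions

Write $\gamma_q=(3-q)/(q+1)$.

**Guarantees for every network.** With $q$ moments, boundary attraction at threshold $\tau^{-(q-1)/(q+1)}$ has regret $O(T^{\gamma_q})$ for $2\le q<3$ and $O(\log T)$ for $q\ge3$, uniformly in $C$. For $q>3$ the leading coefficient is at most $\|B^{-1}\|_2\|\Sigma\|_2\operatorname{rank}A$. Thus $\operatorname{rank}A$ replaces the factor $n^2$ in the bound of AJS, and this coefficient cannot be lowered in general. Finite variance gives $O(\log T)$ if $B$ is diagonal or if the positive fluid demands stay away from zero.

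**Exact regret with a scarce product.** Our main result, Theorem 3.2, concerns the instances of Assumption 3.1, in which one product uses the only resource. Let $\psi(x)$ be the expected excess of that product's noise over $x$. For every distribution of finite positive variance,

$$R^*(T)=\Theta\big(\log T+\Gamma(T)\big),\qquad \Gamma(T)=h\int_0^T\theta_s^2\,ds,\qquad h\theta_s^2=\mu\,\psi(s\theta_s),$$

where $h$ and $\mu$ are explicit constants of the instance. If $\Gamma(T)/\log T\to\infty$, then $R^*(T)\sim\Gamma(T)$, and boundary attraction at threshold $\theta_\tau$ attains this value asymptotically. The hard capacity is $T\theta_T=o(T)$, so these are lower bounds on guarantees that are uniform in the capacity.

**Unknown noise distribution.** On the same instances, suppose the seller knows only a bound on the $q$-th moment, with $2\le q<3$. The minimax regret is then $\Theta(T^{\gamma_q})$ even against the optimal policy, so the loss is not only a weakness of the fluid benchmark. We also determine, up to constants, the trade-off between regret under Gaussian noise and regret over the whole moment class.

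### 1.3 Other Related Literature

**Re-solving and boundary attraction.** The fluid model is due to Gallego and van Ryzin (1994, 1997). Jasin (2014) obtained logarithmic regret under non-degeneracy. Wang and Wang (2022) proved constant regret against the optimal policy and a logarithmic gap to the fluid model, for bounded noise and outside certain boundary cases.

Boundary attraction comes from Jiang, Ma and Zhang (2022) and is related to the thresholding of Bumpensanti and Wang (2020). Our upper bound refines the single-step argument of AJS, which follows Vera and Banerjee (2021) and Jiang et al. (2022). Ao et al. (2026) continue the study of informed prices, which we do not consider.

**Regret under degeneracy.** Besbes, Kanoria and Kumar (2025) show that the shape of the reward distribution can cause polynomial regret in accept/reject problems. Zhang (2026) studies degeneracy with continuous random consumption. In our instances the revenue function is a strongly concave quadratic, and the loss comes from the tail of the noise.

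**Heavy tails.** Bai et al. (2023) study fluid approximations when total demand has high variance. Our rare-spike distributions follow a device familiar from heavy-tailed bandits (Bubeck, Cesa-Bianchi and Lugosi, 2013). We know of no earlier result that identifies the moment threshold or the function $\Gamma$.

**Notation.** The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere, and $\|v\|_H^2=v^\top Hv$. Let $d_{\max}=\max_{d\in\mathcal D}\|d\|_\infty$. The expectation $\mathbb E_t$ conditions on the history and on $d^t$. Constants $K$ may change between lines. They depend on the instance and on a bound on $\operatorname{tr}\Sigma$, but never on $T$, $C$ or the policy. For $x>0$,

$$\psi_j(x):=\mathbb E(\epsilon_j-x)_+\le\min\{\Sigma_{jj}/(4x),\ x^{1-q}\,\mathbb E|\epsilon_j|^q\}.\tag{2}$$

## 2 Algorithm and Regret for General Networks

We use the algorithm of AJS with free thresholds and an explicit rejection rule.

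> **Algorithm 1** (Boundary attraction with thresholds $\theta_\tau\ge0$).
> For $t=1,\dots,T$, with $\tau=T-t$ and $\theta_0=0$:
> 1. Compute $d=d^*(c^t/(\tau+1))$.
> 2. Let $S=\{j:d_j>\theta_\tau\}$ and post $d^t=d_S$.
> 3. Observe $D^t$ and reject $\ell^t=(D^t-(\tau+1)d)_+$.

Sales are at most $(\tau+1)d$, so the policy is feasible.

**Theorem 2.1.** Let $\bar\psi=\max_j\psi_j$. For every $C$, Algorithm 1 satisfies

$$\mathsf{Regret}^T(\pi,C)\le K\log T+K\sum_{\tau=1}^T\big[\theta_\tau^2+\bar\psi(\tau\theta_\tau)\big].\tag{3}$$

If $\tau\theta_\tau\to\infty$, the first term can be replaced by $(\|H\|_2\|\Sigma\|_2\operatorname{rank}A+o(1))\log T$, uniformly in $C$. If $B$ is diagonal, the thresholds $\theta_\tau=0$ give regret at most $K\log T$.

The proof is in Appendix A. The term $\theta_\tau^2$ pays for closing products, and $\bar\psi(\tau\theta_\tau)$ pays for rejected spikes. Balancing them with (2) gives the following.

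**Corollary 2.2.** Suppose the noise has a finite $q$-th moment, and take $\theta_\tau=\tau^{-(q-1)/(q+1)}$. Uniformly in $C$, the regret is

- $O(T^{\gamma_q})$ if $2\le q<3$;
- $O(\log T)$ if $q=3$;
- at most $(\|H\|_2\|\Sigma\|_2\operatorname{rank}A+o(1))\log T$ if $q>3$.

Here $\|H\|_2\le\|B^{-1}\|_2$. The next two propositions, proved in Appendix D, describe the problem away from the boundary. The first is a network form of the logarithmic gap of Wang and Wang (2022).

**Proposition 2.3.** Suppose the unconstrained maximizer $d^u$ of $r$ is interior to $\mathcal D$. Let $Q$ be the pseudoinverse of $AH^{-1}A^\top$. Then

$$\liminf_{T\to\infty}R^*(T)/\log T\ge\operatorname{tr}(QA\Sigma A^\top).$$

When $B$ and $\Sigma$ are multiples of the identity, this matches Corollary 2.2 for $q>3$ and every $A$.

**Proposition 2.4.** Let $0<\nu\le\eta$. If every positive coordinate of $d^*(C/T)$ is at least $2\nu$, some policy has regret at most $K\nu^{-1}\log T$. In particular, finite variance gives $O(\log T)$ regret along $C=cT$ for each fixed $c$.

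## 3 Exact Regret with a Scarce Product

Let $A=\mathbf e_n^\top$, so that only product $n$ uses the resource. Let $d(z)$ maximize $r$ on the hyperplane $\{d_n=z\}$. It is affine in $z$, and for some $h>0$,

$$r(d(z))=r_0+\lambda_0z-hz^2,\qquad\nabla r(d(z))=(\lambda_0-2hz)\mathbf e_n.$$

**Assumption 3.1.** We have $A=\mathbf e_n^\top$, and $d^u$ is interior to $\mathcal D$. The point $d(0)$ lies in $\mathcal D$ and its first $n-1$ coordinates are positive. Finally, $\mu_0:=L-\lambda_0>0$.

Section 5 gives an example with two substitutes. Under this assumption, $d^*(c)=d(\min\{c,\bar z\})$ with $\bar z=d^u_n=\lambda_0/(2h)>0$. Every admissible price exceeds the shadow price of the resource. Hence Lemma 1.2 with $d^\circ=d^*(C/T)$ shows that the fluid value bounds the revenue of every policy.

The net loss per rejected unit near the boundary is

$$\mu:=p_n(d(0))-\lambda_0=\sum_{j<n}G_{jn}\,d_j(0)\ \ge\ \mu_0.$$

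It is positive only because of cross-price effects.

Let $\psi=\psi_n$ and assume $\sigma^2:=\Sigma_{nn}>0$. For $s>0$, let $\theta_s$ be the unique positive solution of $h\theta^2=\mu\psi(s\theta)$. It is nonincreasing in $s$, and it tends to zero by (2). Define

$$\Gamma(T)=h\int_0^T\theta_s^2\,ds,\qquad C_T=T\theta_T.$$

**Theorem 3.2.** Under Assumption 3.1, fix any noise distribution with finite covariance and $\sigma^2>0$.

(a) A boundary attraction policy with thresholds $\theta_\tau$ has regret at most $\Gamma(T)+O(\log T)$, uniformly in $C$.

(b) For every $\delta>0$ there is $K_\delta$, depending also on the distribution, such that for all large $T$ and every policy,
$$\mathsf{Regret}^T(\pi,C_T)\ge(1-\delta)\Gamma(T)-K_\delta\log T.$$

(c) Consequently $R^*(T)=\Theta(\log T+\Gamma(T))$, and $R^*(T)\sim\Gamma(T)$ if $\Gamma(T)/\log T\to\infty$. Moreover,
$$R^*(T)=O(\log T)\iff\int_0^X\sqrt{\psi(x)}\,dx=O(\log X)\ \text{ as }X\to\infty.$$

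We outline part (b) here and give the full proof in Appendix B.

**Step I.** With stock $x$ and selling rate $z>0$, a period costs about $hz^2+\mu\psi(x)$. As in the economic order quantity formula, the cost per unit sold is then at least

$$k(x):=2\sqrt{h\mu\psi(x)}.$$

**Step II.** The seller cannot rely on spikes to clear the stock. Finite variance makes it unlikely that any spike removes a fixed fraction of a large stock.

**Step III.** A potential function turns these facts into a total cost of about $\int_0^Ck$. The fluid model pays only $hC^2/T$. The difference is largest at $C=C_T$, where it equals $\Gamma(T)$.

**Corollary 3.3.** In Theorem 3.2, suppose $\mathbb P(\epsilon_n>x)\sim ax^{-q}$ with $a>0$ and $2<q<3$. Then

$$R^*(T)\sim\frac{h}{\gamma_q}\left(\frac{\mu a}{h(q-1)}\right)^{2/(q+1)}T^{\gamma_q}.$$

*Proof.* We have $\psi(x)\sim ax^{1-q}/(q-1)$ and $s\theta_s\to\infty$. Hence $\theta_s^{q+1}\sim\mu as^{1-q}/(h(q-1))$. Integrate $h\theta_s^2$. ∎

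Such distributions can have finite moments of every order below $q$. Therefore no moment of order less than three guarantees logarithmic regret.

The polynomial rate does not depend on allowing returns. To keep demand nonnegative near zero, the noise must depend on the price. Lemma 1.2 and the bound (3) remain valid in that case, because their proofs use only the conditional mean, a conditional variance bound, and a bound $\bar\psi$ on the conditional excess.

**Proposition 3.4.** Let Assumption 3.1 hold and let $2\le q<3$. For every large $T$ there are a capacity and a known price-dependent demand distribution with

$$D^t\ge0,\qquad \mathbb E_tD^t=d^t,\qquad \mathbb E_t|D^t_j-d^t_j|^q\le2^q,$$

under which every policy has regret $\Omega(T^{\gamma_q})$.

The proof is in Appendix D.

## 4 Regret with an Unknown Noise Distribution

We now return to additive i.i.d. noise and suppose that the seller knows $f$ but not the noise distribution. Let $\mathcal M_q$ be the set of mean-zero distributions with $\mathbb E|\epsilon_j|^q\le3^q$ for all $j$. For $q\le3$ it contains $P_0=N(0,I)$.

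**Theorem 4.1.** Let Assumption 3.1 hold, let $2\le q<3$, let $T$ be large, and let $\log T\le R\le T^{\gamma_q}$.

(a) If a policy has regret at most $R$ under $P_0$ for every capacity, then for some capacity and some distribution in $\mathcal M_q$ its regret is
$$\Omega\big(T^{(3-q)/2}R^{-(q-1)/2}\big).$$

(b) Algorithm 1 with
$$\theta_\tau=\max\big\{\tau^{-1/2},\ (R/T^{\gamma_q})^{1/2}\tau^{-(q-1)/(q+1)}\big\}$$
has regret $O(R)$ under $P_0$ and $O(T^{(3-q)/2}R^{-(q-1)/2})$ on $\mathcal M_q$, uniformly in $C$.

The proof is in Appendix C. Low Gaussian regret forces the seller to keep the scarce product open. The hard distribution then moves a small part of the mean into a spike that is too rare to observe.

For $q=2$ and $R=\Theta(\log T)$, part (a) gives $\Omega(\sqrt{T/\log T})$. This applies to every policy with the Gaussian guarantee of AJS.

**Corollary 4.2.** Let Assumption 3.1 hold and let $2\le q<3$. Let $\mathrm{OPT}^T(P,C)$ be the optimal expected revenue of a seller who knows the distribution $P$. Over policies that are not given $P$,

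$$\inf_\pi\ \sup_{C\ge0,\ P\in\mathcal M_q}\big[\mathrm{OPT}^T(P,C)-\mathcal R_P^T(\pi,C)\big]=\Theta(T^{\gamma_q}).$$

## 5 A Worked Example

Take two substitutes with

$$f(p)=(6-3p_1+2p_2,\ 6+2p_1-3p_2),\qquad[L,U]=[5/2,6],\qquad A=(0,1).$$

Then $G=\frac15\begin{pmatrix}3&2\\2&3\end{pmatrix}$ and $\mathcal D=\{d\ge0:Gd\le\frac72\mathbf 1\}$. Direct calculation gives

$$d(z)=(5-2z/3,\ z),\qquad p(d(z))=(3,\ 4-z/3),\qquad r(d(z))=15+2z-z^2/3.$$

Thus $\lambda_0=2<L$, $h=1/3$, $\mu=2$ and $\bar z=3$. Since $G\mathbf 1=\mathbf 1$ and $Gd(z)\le3\cdot\mathbf 1$ for $0\le z\le3$, Assumption 1.1 holds with $\eta=1/2$. Assumption 3.1 holds as well.

For Student noise with three degrees of freedom, the integral test gives $R^*(T)=\Theta(\log T)$. For Student noise with $5/2$ degrees of freedom, write $\mathbb P(\epsilon_2>x)\sim ax^{-5/2}$. Then

$$\theta_\tau\sim(4a)^{2/7}\tau^{-3/7},\qquad C_T\sim(4a)^{2/7}T^{4/7},\qquad R^*(T)\sim\tfrac73(4a)^{4/7}T^{1/7}.$$

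## 6 Conclusions

Under Assumption 1.1, the full-information guarantee of AJS can be improved to the following extent.

1. **Moments.** Sub-Gaussian noise can be replaced by three moments, and by no smaller number.
2. **Dimension.** With more than three moments, the leading coefficient is proportional to $\operatorname{rank}A$, and this is sharp in the isotropic case.
3. **Thresholds.** On scarce-product instances, suitably tuned boundary attraction has the optimal worst-case leading constant whenever the regret is superlogarithmic.

We have not determined the exact constant when several interacting products are scarce at once, nor classified the networks on which two moments suffice.

## Appendix A. Proof of Theorem 2.1

Let $V_\tau(c)=\tau r(d^*(c/\tau))\ge0$ and $V_0=0$. The regret is $\sum_{\tau=0}^{T-1}\mathbb E\Delta_\tau$, where $t=T-\tau$ and

$$\Delta_\tau=V_{\tau+1}(c^t)-\mathbb E_t\big[p(d^t)^\top(D^t-\ell^t)+V_\tau(c^{t+1})\big].$$

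Sales of product $j$ are at least $-|\epsilon^t_j|$, so any fixed number of final periods contributes at most a constant. Assume $\tau\ge\max\{1,d_{\max}/\eta\}$, and drop the index $t$ on the noise and the rejections.

**A feasible continuation.** Let $g=\nabla r(d)$ and $\bar S=[n]\setminus S$. Define vectors supported on $S$ by

$$\xi_j=\min\{\epsilon_j,\tau d_j\},\qquad\bar\xi_j=\max\{\xi_j,-\tau\eta\}.$$

Sales are $d_S+\xi$, and $\ell=\epsilon_S-\xi$.

Let $\Pi$ be the orthogonal projector onto the span of the rows of $A$ after their coordinates outside $S$ are set to zero. On the event $\mathcal E=\{\|\epsilon\|_2\le\tau\min(\theta_\tau,\eta)\}$ we have $\xi=\bar\xi=\epsilon_S$. Set $w=\Pi\epsilon$ on $\mathcal E$, and $w=\bar\xi$ otherwise.

The vector $v=\epsilon_S-\Pi\epsilon$ is supported on $S$ and satisfies $Av=0$. By Assumption 1.1, $d\pm sv$ is feasible in the fluid problem for small $s$, so $g^\top v=0$. Hence, in both cases,

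$$Aw=A\bar\xi\ge A\xi,\qquad g^\top w=g^\top\bar\xi,\qquad-\tau\eta\le w_j\le\tau d_j,\qquad\|w\|_2\le\|\epsilon\|_2.$$

Put $d'=d+(d_{\bar S}-w)/\tau$. Then $0\le d'\le d+\eta\mathbf 1$ and

$$\tau Ad'=A\big((\tau+1)d-d_S-w\big)\le c^{t+1}.$$

Therefore $V_\tau(c^{t+1})\ge\tau r(d')$.

**The single-step bound.** Expand $r(d_S)$ and $r(d')$ at $d$ by (1), and use $\mathbb E_t\xi=-\mathbb E_t\ell$. This gives

$$\Delta_\tau\le\|d_{\bar S}\|_H^2+\big(p(d_S)-g\big)^\top\mathbb E_t\ell+g^\top\mathbb E_t(\bar\xi-\xi)+\frac1\tau\mathbb E_t\|d_{\bar S}-w\|_H^2.\tag{4}$$

We bound the four terms in turn.

- The first is at most $K\theta_\tau^2$.
- The second is at most $K\bar\psi(\tau\theta_\tau)$, since $\mathbb E_t\ell_j=\psi_j(\tau d_j)$ for $j\in S$.
- The third is at most $K\tau^{-1}\mathbb E[\|\epsilon\|_2^2;\|\epsilon\|_2>\tau\eta]$.
- The fourth is at most $\tau^{-1}\|H\|_2(n\theta_\tau^2+\mathbb E_t\|w\|_2^2)$.

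Since $\mathbb E_t\|w\|_2^2\le\operatorname{tr}\Sigma$, summing proves (3).

The bound on the third term is $o(1/\tau)$. If $\tau\theta_\tau\to\infty$, we also have

$$\mathbb E_t\|w\|_2^2\le\operatorname{tr}(\Pi\Sigma)+\mathbb E[\|\epsilon\|_2^2;\mathcal E^c]\le\|\Sigma\|_2\operatorname{rank}A+o(1).$$

Both error terms are independent of $c^t$, which proves the second claim.

Finally, let $B$ be diagonal and $\theta_\tau=0$. Then $d_{\bar S}=0$. By (1) and (2), the second term in (4) is $\sum_{j\in S}G_{jj}d_j\psi_j(\tau d_j)\le K/\tau$. ∎

## Appendix B. Proof of Theorem 3.2

### B.1 A formula for $\Gamma$

For $x>0$, the inequality $k(x)>2hx/s$ holds exactly when $x<s\theta_s$. Thus

$$\big(k(x)-2hx/T\big)_+=\int_0^T\frac{2hx}{s^2}\mathbb 1\{x<s\theta_s\}\,ds.$$

Integrating over $x$ gives

$$\Gamma(T)=\max_{C\ge0}\Big\{\int_0^Ck(x)\,dx-\frac{hC^2}T\Big\},\tag{5}$$

with the maximum attained at $C_T$. Since $k\ge2hC_T/T$ on $[0,C_T]$,

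$$\tfrac12\int_0^{C_T}k\ \le\ \Gamma(T)\ \le\ \int_0^{C_T}k.\tag{6}$$

### B.2 Upper bound

Let $z=\min\{c^t/(\tau+1),\bar z\}$. If $z>\theta_\tau$, post $d(z)$ and reject as in Algorithm 1. Otherwise post $d(0)$ and reject nothing. This policy differs from Algorithm 1 mainly in re-optimizing the other products when product $n$ is closed. As in Appendix A, it suffices to bound $\Delta_\tau$ for large $\tau$.

**Case (I): $z>\theta_\tau$.** All products are open, so (4) applies with threshold zero and $\bar S$ empty. The first $n-1$ coordinates of $d(z)$ are bounded away from zero. By (2), their rejections contribute at most $K/\tau$. Also $(G^\top d(z))_n\le\mu+Kz$ and $z\psi(\tau z)\le\sigma^2/(4\tau)$. Therefore

$$\Delta_\tau\le\mu\psi(\tau z)+K/\tau\le h\theta_\tau^2+K/\tau.$$

**Case (II): $z\le\theta_\tau$.** For large $\tau$ we have $2\theta_\tau<\bar z$, so $z=c^t/(\tau+1)$ and $c^t/\tau<\bar z$. The stock does not change. The formula for $r(d(\cdot))$ gives

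$$\Delta_\tau=hz^2(\tau+1)/\tau\le h\theta_\tau^2+K/\tau.$$

Since $\theta_s$ is nonincreasing, $h\sum_{\tau=1}^T\theta_\tau^2\le\Gamma(T)$. This proves (a).

### B.3 Lower bound

Fix a policy and a capacity $C\le\bar zT$. Write

$$x_t=c^t,\qquad z_t=d^t_n,\qquad I_t=\mathbb 1\{z_t>0\},\qquad\epsilon_t=\epsilon_n^t,\qquad\ell_t=\ell_n^t.$$

Then $x_{t+1}=x_t-z_t-I_t\epsilon_t+\ell_t\ge0$, which implies $\mathbb E_t\ell_t\ge I_t\psi(x_t)$.

Apply Lemma 1.2 with $d^\circ=d(0)$ and $\lambda=\lambda_0$. Every term in $J$ is nonnegative, and

$$\mathsf{Regret}^T(\pi,C)=J-\frac{hC^2}T,\qquad\mathbb E\sum_t\ell_t\le\frac J{\mu_0},\qquad\mathbb Ex_{T+1}\le\frac J{\lambda_0}.\tag{7}$$

Fix $0<\delta\le1/4$, and put $b=1+\delta$ and $\beta=\delta/(2b)$. Let $u_\delta\ge\max\{1,d_{\max}/\beta\}$ be a large constant. It will depend only on $\delta$, the instance and the distribution. Define the deterministic number

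$$u_0=u_\delta+J/\mu_0+J/(\delta\lambda_0).$$

**Step I: the cost of an open period.** Let $v_t=\|d^t-d(0)\|_H$. By (1),

$$v_t^2=r_0+\lambda_0z_t-r(d^t)\ge hz_t^2.$$

Also $p_n(d^t)-\lambda_0\ge\mu-Kv_t$. If $x_t>u_\delta$ and $u_\delta$ is large, then $\psi(x_t)$ is small enough that

$$Kv_t\psi(x_t)\le\delta v_t^2+\frac{K^2\psi(x_t)^2}{4\delta}\le\delta\big(v_t^2+\mu\psi(x_t)\big).$$

Consequently

$$J\ge(1-\delta)\,\mathbb E\sum_tI_t\mathbb 1\{x_t>u_0\}\big(hz_t^2+\mu\psi(x_t)\big).\tag{8}$$

**Step II: large spikes are unlikely.** Let $\bar F(x)=\mathbb P(\epsilon_1>x)$. We claim that, for $u_\delta$ large,

$$\mathbb E\sum_tI_t\mathbb 1\{x_t>u_0\}\bar F(\beta x_t)\le\delta.\tag{9}$$

For $R\ge u_0$, let $N(R)$ count the open periods with $R<x_t\le2R$. Define

$$W(x)=\begin{cases}6Rx,&x<0,\\6Rx-x^2,&0\le x\le3R,\\9R^2,&x>3R.\end{cases}$$

This function is differentiable, concave, nondecreasing and $6R$-Lipschitz. Hence $W(x_{t+1})\le W(x_t-I_t\epsilon_t)+6R\ell_t$. For $x\ge0$ and every real $y$,

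$$W(x-y)\le W(x)-W'(x)y-y^2\,\mathbb 1\{|y|\le R,\ R<x\le2R\}.$$

Choose $u_\delta$ so that $\mathbb E[\epsilon_1^2;|\epsilon_1|\le u_\delta]\ge\sigma^2/2$. Take expectations and sum over $t$. Since $0\le W\le9R^2$ on $\mathbb R_+$, (7) gives

$$\frac{\sigma^2}2\mathbb EN(R)\le9R^2+\frac{6RJ}{\mu_0}\le15R^2.$$

With $R_i=2^iu_0$, the left side of (9) is therefore at most

$$\frac{30}{\sigma^2}\sum_{i\ge0}R_i^2\bar F(\beta R_i)\le\frac{40}{\sigma^2\beta^2}\mathbb E[\epsilon_1^2;\epsilon_1>\beta u_\delta].$$

The last expression tends to zero as $u_\delta\to\infty$, which proves (9).

**Step III: the potential function.** Choose a nondecreasing $C^2$ function $\varphi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[b,\infty)$. Put $M=2h\sigma^2\|\varphi''\|_{L^1}/\delta$, and define

$$\mathcal G=\{u\in[u_0,C/b]:u\,k(b^2u)\ge M\},\qquad\Phi(x)=\int_{\mathcal G}k(b^2u)\,\varphi(x/u)\,du.$$

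Then $\Phi$ is nondecreasing and vanishes on $(-\infty,u_0]$. Its maximum is

$$\Lambda:=\Phi(C)=\int_{\mathcal G}k(b^2u)\,du.$$

Suppose $x>0$ and $y\ge x/b$. Only $u\in[y/b,y]\cap\mathcal G$ contributes to $\Phi'(y)$ and $\Phi''(y)$. For such $u$ we have $k(b^2u)\le k(x)$ and $1/u\le k(x)/M$. Differentiating under the integral and substituting $v=y/u$ gives

$$0\le\Phi'(y)\le k(x),\qquad|\Phi''(y)|\le\frac{k(x)^2\|\varphi''\|_{L^1}}M=\frac{2\delta\mu\psi(x)}{\sigma^2}.\tag{10}$$

If product $n$ is closed or $x_t\le u_0$, then $\Phi(x_{t+1})\ge\Phi(x_t)$. Otherwise write $x=x_t$, $z=z_t$ and $\epsilon'=\min\{\epsilon_t,\beta x\}$. Since $z\le\beta x$, both $x-z$ and $x-z-\epsilon'$ are at least $(1-2\beta)x=x/b$. Moreover $\mathbb E_t\epsilon'\le0$, $\mathbb E_t(\epsilon')^2\le\sigma^2$, and

$$\Phi(x_{t+1})\ge\Phi(x-z-\epsilon')-\Lambda\mathbb 1\{\epsilon_t>\beta x\}.$$

Taylor's formula at $x-z$, together with (10), yields

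$$\begin{aligned}\Phi(x)-\mathbb E_t\Phi(x_{t+1})&\le zk(x)+\delta\mu\psi(x)+\Lambda\bar F(\beta x)\\&\le(1+\delta)\big(hz^2+\mu\psi(x)\big)+\Lambda\bar F(\beta x).\end{aligned}$$

Sum over $t$ and apply (8) and (9). By (7) and Markov's inequality, $\mathbb E\Phi(x_{T+1})\le\Lambda\,\mathbb P(x_{T+1}>u_0)\le\delta\Lambda$. We obtain

$$(1-2\delta)\Lambda\le\frac{1+\delta}{1-\delta}J.\tag{11}$$

**Wrap-up.** For $u\in[u_0,C/b]\setminus\mathcal G$ we have $k(b^2u)<M/u$. Therefore

$$\Lambda\ge b^{-2}\int_0^Ck-\int_0^{u_0}k-M\log(2+C).$$

By (2), $\int_0^{u_0}k\le K\sqrt{u_0}\le\delta J+K_\delta$. Combining these bounds with (11) gives

$$J\ge(1-K\delta)\int_0^Ck-K_\delta\log(2+C),$$

where $K$ does not depend on $\delta$. Take $C=C_T$, which is at most $\bar zT$ for large $T$. By (5), (6) and (7),

$$\mathsf{Regret}^T(\pi,C_T)\ge(1-2K\delta)\Gamma(T)-K_\delta\log T.$$

Rescaling $\delta$ proves (b).

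### B.4 Consequences

Here the constant in Proposition 2.3 is $h\sigma^2>0$. Together with (a) and (b), this gives the first two claims of (c).

If $\int_0^Xk=O(\log X)$, then $\Gamma(T)=O(\log T)$ by (6), since $C_T=O(T)$. Conversely, (5) gives $\int_0^Xk\le\Gamma(\lceil X^2\rceil)+h$. This proves the integral test. ∎

## Appendix C. Proofs of Theorem 4.1 and Corollary 4.2

### C.1 Proof of Theorem 4.1

Use the notation of Appendix B.3. Let $C=\kappa\sqrt{TR}$ for a large constant $\kappa\ge1$. For large $T$ we have $C/T<\bar z$. Apply Lemma 1.2 with $d^\circ=d(C/T)$, noting that $\|d^t-d^\circ\|_H^2\ge h(z_t-C/T)^2$. Under any noise distribution,

$$\mathsf{Regret}^T(\pi,C)\ge\frac{h\kappa^2R}T\,\mathbb E\sum_t(1-I_t)+\mu_0\,\mathbb E\sum_t\ell_t.\tag{12}$$

Under $P_0$, the left side is at most $R$. Markov's inequality and the martingale maximal inequality give

$$\mathbb P_0\Big(\sum_tI_t<\frac T2\Big)\le\frac2{h\kappa^2},\qquad\mathbb P_0\Big(\sum_t\ell_t>C\Big)\le\frac1{\mu_0\kappa},\qquad\mathbb P_0\Big(\max_t\Big|\sum_{s\le t}I_s\epsilon_s\Big|>C\Big)\le\frac1{\kappa^2}.$$

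Let $\mathcal E$ be the event that product $n$ is open in at least $T/2$ periods and $x_t\le3C$ for all $t$. For $\kappa$ large, $\mathbb P_0(\mathcal E)\ge3/4$.

Put $M=8C$ and $\omega=M^{1-q}$. Obtain $P_1$ from $P_0$ by replacing the last coordinate with

$$Z-\omega+MY,\qquad Z\sim N(0,1),\quad Y\sim\mathrm{Bernoulli}(M^{-q}),$$

where $Z$ and $Y$ are independent. This variable has mean zero and $L^q$ norm at most $3^{1/4}+\omega+1\le3$. Hence $P_1\in\mathcal M_q$.

Since $q\ge2$ and $M\ge8\sqrt T$, a union bound on the spikes and Pinsker's inequality give

$$\mathrm{TV}(P_0^{\otimes T},P_1^{\otimes T})\le TM^{-q}+\frac{\omega\sqrt T}2\le\frac14.$$

The trajectory is a function of the noise and the policy's random seed, so $\mathbb P_1(\mathcal E)\ge1/2$.

Under $P_1$, Jensen's inequality gives $\psi(3C)\ge M^{-q}(M-\omega-3C)\ge\omega/2$. Thus

$$\mathbb E\sum_t\ell_t\ge\frac\omega2\,\mathbb E\sum_tI_t\mathbb 1\{x_t\le3C\}\ge\frac{\omega T}8.$$

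By (12), the regret under $P_1$ is at least

$$\frac{\mu_0}8(8\kappa)^{1-q}\,T^{(3-q)/2}R^{-(q-1)/2}.$$

This proves (a).

For (b), apply (3). The thresholds satisfy $\sum_\tau\theta_\tau^2=O(\log T+R)=O(R)$. Under $P_0$, we have $\sum_\tau\bar\psi(\tau\theta_\tau)\le\sum_\tau\bar\psi(\sqrt\tau)=O(1)$. On $\mathcal M_q$, (2) gives

$$\sum_{\tau\le T}\bar\psi(\tau\theta_\tau)\le3^q\Big(\frac R{T^{\gamma_q}}\Big)^{(1-q)/2}\sum_{\tau\le T}\tau^{\gamma_q-1}=O\big(T^{(3-q)/2}R^{-(q-1)/2}\big).$$

The last order is at least $R$, because $R\le T^{\gamma_q}$. ∎

### C.2 Proof of Corollary 4.2

The fluid value is at least $\mathrm{OPT}^T$, so Theorem 4.1(b) with $R=T^{\gamma_q}$ gives the upper bound. It also shows that the fluid value exceeds $\mathrm{OPT}^T$ by at most $K'T^{\gamma_q}$ on $\mathcal M_q$, for a constant $K'$. Under $P_0$ this gap is $O(\log T)$ by Corollary 2.2.

Suppose a policy is always within $\varepsilon T^{\gamma_q}$ of $\mathrm{OPT}^T$, where $0<\varepsilon<1/2$ is fixed. For large $T$, its regret under $P_0$ is at most $R=2\varepsilon T^{\gamma_q}$. By Theorem 4.1(a), its regret somewhere on $\mathcal M_q$ is at least a constant times $\varepsilon^{-(q-1)/2}T^{\gamma_q}$. That regret is also at most $(K'+\varepsilon)T^{\gamma_q}$. For small $\varepsilon$ this is a contradiction. ∎

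## Appendix D. Proofs of Propositions

### D.1 Proof of Proposition 2.3

We perturb the multiplier by a martingale, in the spirit of Brown, Smith and Sun (2010). Set

$$\lambda=\kappa\mathbf 1,\qquad d^\circ=d^u-\tfrac12H^{-1}A^\top\lambda,\qquad C=TAd^\circ,\qquad u^t=d^t-d^\circ.$$

Choose $\kappa>0$ small enough that $d^\circ$ is interior to $\mathcal D$ and $2A^\top\lambda\le L\mathbf 1$. Then $d^\circ=d^*(C/T)$. As $\kappa\to0$, the point $d^\circ$ tends to $d^u>0$. We may therefore also arrange that, for some $\rho>0$:

- $\|u^t\|_H^2\ge\rho$ whenever some product is closed;
- $\kappa\|Au^t\|_1\le\rho/2$ always.

Fix $b,\delta>0$, and let $\xi^t$ be $\epsilon^t\mathbb 1\{\|\epsilon^t\|_2\le b\}$ minus its mean. Define

$$a_b=\mathbb E[\xi^\top A^\top QA\epsilon],\qquad a_b'=\mathbb E[\xi^\top A^\top QA\xi].$$

Both are nonnegative, and both tend to $\operatorname{tr}(QA\Sigma A^\top)$ as $b\to\infty$.

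Let $M_0=0$ and $\iota_t=\mathbb 1\{T-t\ge\tau_1,\ \|M_{t-1}\|_\infty\le\kappa/2\}$. Set $M_t=M_{t-1}+2QA\xi^t/(T-t)$ if $\iota_t=1$, and $M_t=M_{t-1}$ otherwise. Take the constant $\tau_1$ large. Then $\|M_t\|_\infty\le\kappa$ always. By Chebyshev's inequality, $\mathbb P(\iota_t=1)\ge1-\delta$ whenever $T-t\ge\tau_1$.

We have $A\sum_t\ell^t-c^{T+1}=A\sum_t(u^t+\epsilon^t_{S_t})$. Lemma 1.2 and the martingale property now give

$$\begin{aligned}\mathsf{Regret}^T(\pi,C)&\ge\mathbb E\Big[\sum_t\|u^t\|_H^2+\lambda^\top\Big(A\sum_t\ell^t+c^{T+1}\Big)\Big]\\&\ge\mathbb E\Big[\sum_t\|u^t\|_H^2+M_T^\top\Big(A\sum_t\ell^t-c^{T+1}\Big)\Big]\\&=\sum_t\mathbb E\big[\|u^t\|_H^2+M_{t-1}^\top Au^t+(M_t-M_{t-1})^\top A\epsilon^t_{S_t}\big].\end{aligned}$$

If all products are open, completing the square shows that the conditional expectation of the summand is at least

$$\frac{2a_b\iota_t}{\max\{T-t,1\}}-\frac14M_{t-1}^\top AH^{-1}A^\top M_{t-1}.$$

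If some product is closed, it is at least $\rho/2-O(1/\tau_1)$, which exceeds the same bound for large $\tau_1$.

By orthogonality of martingale increments, the quadratic term has expectation at most $a_b'/\max\{T-t,\tau_1-1\}$. The regret is thus at least $(2(1-\delta)a_b-a_b')\log T-O(1)$. Let $T\to\infty$, then $\delta\to0$ and $b\to\infty$. ∎

### D.2 Proof of Proposition 2.4

We use a clipped form of the linear correction of Jasin (2014). Let $d^\circ=d^*(C/T)$, with support $S$, and let $u^1=0$. In period $t<T$, with $\tau=T-t$, post $d^\circ+u^t$. Let $u^{t+1}$ be the projection of $u^t-\epsilon^t_S/\tau$ onto $[-\nu,\nu]^n$. Define

$$o^t=\tau(u^{t+1}-u^t)+\epsilon^t_S,$$

and reject $(o^t)_+$. In period $T$, close all products.

If $o^t_j>0$, then $u_j^{t+1}=-\nu\le u_j^t$, so $o_j^t\le\epsilon_j^t\le D_j^t$. Also

$$\sum_{s\le t}(D^s-o^s)=Td^\circ-\tau(d^\circ+u^{t+1})\le Td^\circ.$$

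The policy is therefore feasible. The same identity gives $\sum_{t<T}\mathbb Eu^t=\sum_{t<T}\mathbb Eo^t-\mathbb Eu^T$. By (1), the regret is at most

$$K\Big(1+\sum_{t<T}\mathbb E\|u^t\|_2^2+\sum_{t<T}\mathbb E\|o^t\|_1\Big).$$

The projection satisfies $\|u^{t+1}\|_2^2+2\nu\|o^t\|_1/\tau\le\|u^t-\epsilon_S^t/\tau\|_2^2$. Multiply by $\tau$, take expectations and sum over $t<T$ to obtain

$$\sum_{t=2}^T\mathbb E\|u^t\|_2^2+2\nu\sum_{t<T}\mathbb E\|o^t\|_1\le(1+\log T)\operatorname{tr}\Sigma.$$

The claim follows. ∎

### D.3 Proof of Proposition 3.4

Let $C=\kappa T^{2/(q+1)}$, $M=2C$ and $\omega=M^{1-q}$. For large $T$ we have $\omega\le1$ and $C\le\bar zT$. Make the first $n-1$ demands deterministic. When product $n$ has mean demand $z$, let

$$D_n=(z-\omega)_++MY,\qquad Y\sim\mathrm{Bernoulli}\big(\min\{z,\omega\}/M\big).$$

This is nonnegative, has mean $z$, and satisfies $\|D_n-z\|_{L^q}\le1+\omega\le2$.

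The stock never increases, so a spike forces the rejection of at least $M/2$ units. Hence $\mathbb E_t\ell_t\ge\min\{z_t,\omega\}/2$. Put $a=\min\{\sqrt{2h\mu_0},\ \mu_0/2,\ \lambda_0\}$. Considering $z\ge\omega$ and $z<\omega$ separately shows that

$$hz^2+\frac{\mu_0}2\min\{z,\omega\}\ge a\sqrt\omega\,z.$$

Since $\mathbb E\sum_tz_t\ge C-\mathbb Ex_{T+1}$, the quantity $J$ in (7) satisfies

$$J\ge a\sqrt\omega\,(C-\mathbb Ex_{T+1})+\lambda_0\mathbb Ex_{T+1}\ge a\sqrt\omega\,C.$$

The regret is therefore at least

$$\big(a\,2^{(1-q)/2}\kappa^{(3-q)/2}-h\kappa^2\big)T^{\gamma_q}.$$

The coefficient is positive for a small constant $\kappa$. ∎
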